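# A short convergence proof for async-parallel primal-dual coordinate updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Peng, Wu, Xu, Yan, and Yin for *async-parallel primal-dual coordinate updates*. The proof covers both of their algorithms, with nonuniform sampling, inconsistent reads, and the full range of step sizes. It does not construct a Lyapunov function with memory. Instead, it compares three sums of squares, and the step size bound is the condition under which the comparison closes. Its only external ingredient is Doob's convergence theorem.

## 1. Introduction

This paper concerns *async-parallel coordinate updates*, in which several agents modify a shared variable without waiting for one another. Peng, Wu, Xu, Yan, and Yin [11] proposed two such algorithms for the problem

$$\underset{x\in\mathbb H}{\text{minimize}}\quad f(x)+g(x)+h(Ax),\tag{1}$$

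and showed that they converge with probability 1. This is Theorem 1 of [11], which is restated with explicit step sizes as Theorem 2 in its Appendix D.

Because the agents use outdated information, the distance to a solution can increase, even in conditional expectation. The usual remedy is to add a weighted history of recent steps to the squared distance, with weights designed to make the total decrease at every iteration.

We show that this construction is unnecessary. Let $U$, $V$, and $R$ be the root-sum-square sizes of the steps, of their conditional means, and of the read errors. The sampling rule, the delay bound, and nonexpansiveness each give one inequality:

$$U\le cV,\qquad R\le\tau U,\qquad \frac{n}{\eta_{\max}}V^2\le \text{const}+U^2+2VR.$$

Here $n$ is the number of blocks, $\tau$ is the maximal delay, $\eta_{\max}$ bounds the step sizes, and $c$ is an explicit constant. Hence $V$ is bounded whenever $n/\eta_{\max}>c^2+2\tau c$, which is exactly the condition in [11]. The delays then contribute only a summable error, and the ordinary distance suffices to finish the proof.

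We review earlier proofs in §1.1, state the theorem in §2, and prove it in §3. Two extensions, which the proof does not need, are in §4.

Throughout, $f,g,h$ are closed proper convex functions, $\nabla f$ is $\beta$-Lipschitz with $\beta>0$, and $[n]:=\{1,\dots,n\}$.

### 1.1. Existing Convergence Proofs

**Fixed-point literature.** Combettes and Pesquet [5] analyzed random coordinate updates without delays through stochastic quasi-Fejér monotonicity. The ARock paper [12] handled delays by stacking $\tau+1$ consecutive iterates and designing a metric on the product space.

The proof in [11] adapts this construction. It derives a one-step inequality with a free parameter, introduces a $(\tau+1)\times(\tau+1)$ weight matrix, and proves a second inequality in the new metric, where the parameter is optimized. It then refers to [12] for the passage to almost sure convergence. The later treatments by Hannah and Yin [9] and by Ryu and Yin [14, Chapter 6] also rest on Lyapunov functions that store past steps.

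**Summation literature.** Absorbing delay terms after summing over the iterations is an old idea, used for gradient methods in [3, §7.5]. The closest work to ours is that of Feyzmahdavian and Johansson, who turn it into a lemma on real sequences [8, Lemma 3.5] and obtain linear rates in expectation for ARock with pseudo-contractive operators.

Traoré, Salzo, and Villa [15] treat delays as a summable quasi-Fejér error for a forward-backward method. They obtain summability from the descent of a history-augmented objective, which is not available for a general nonexpansive operator.

### 1.2. Contributions of This Paper

The contribution is a complete proof that establishes summability first and applies martingale convergence afterwards. In this order, the product space, the history weights, the free parameter, and the second inequality all disappear. Martingale convergence is needed at only finitely many solutions, so no density argument is required either.

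The proof also covers a case that is included in the statement of [11, Theorem 1] but not in its proof: reads that see only part of an overlapping-block update (Remark 2).

The individual tools are not new. The sampling estimate and the one-step expansion are those of [11, 12], and we rederive them. The summation follows [3, 8]. Subtracting the accumulated errors to form a supermartingale is the device of Robbins and Siegmund [13]. The last step is Opial's argument [10], combined with the fact that convergence of distances extends to the affine hull; see [1].

## 2. Async-Parallel Primal-Dual Coordinate Updates

### 2.1. Notation

As in [11], let $\mathbb H=\mathbb H_1\times\dots\times\mathbb H_m$ and $\mathbb G=\mathbb G_1\times\dots\times\mathbb G_p$ be finite-dimensional real Hilbert spaces, and let $A:\mathbb H\to\mathbb G$ be linear. A point $z=(x,s)\in\mathbb F:=\mathbb H\times\mathbb G$ has the $m+p$ coordinates $z_1,\dots,z_{m+p}$.

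For $\eta,\gamma>0$, the Condat–Vũ operator [6, 16] is $\mathcal Tz:=(x^+,s^+)$, where

$$
\begin{aligned}
s^+&=\mathbf{prox}_{\gamma h^*}(s+\gamma Ax),\\
x^+&=\mathbf{prox}_{\eta g}\big(x-\eta(\nabla f(x)+A^\top(2s^+-s))\big).
\end{aligned}\tag{2}
$$

Let $\mathcal S:=\mathcal I-\mathcal T$. By the definition of the proximal map, the zeros of $\mathcal S$ form the set of primal-dual solutions of (1):

$$Z^*:=\{(x,s):\ 0\in\nabla f(x)+\partial g(x)+A^\top s,\ \ Ax\in\partial h^*(s)\}.$$

The metric associated with $\mathcal T$ is given by

$$M:=\begin{bmatrix}\frac1\eta I&A^\top\\ A&\frac1\gamma I\end{bmatrix}.$$

When $M\succ0$, we write $\langle z,z'\rangle_M:=\langle z,Mz'\rangle$, denote the induced norm by $\|\cdot\|_M$, and let $\kappa$ be the condition number of $M$.

### 2.2. The Two Algorithms

Fix $z^0\in\mathbb F$ and a probability distribution $(q_1,\dots,q_n)$ with $q_{\min}:=\min_iq_i>0$. At iteration $k$, an agent holds a possibly outdated copy $\hat z^k$ of the variable. It draws $i_k\in[n]$ and performs

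$$z^{k+1}=z^k-\frac{\eta_k}{nq_{i_k}}\,P_{i_k}\mathcal S\hat z^k.\tag{3}$$

The maps $P_i$ share each coordinate among the $n$ blocks:

$$(P_iz)_j=\pi_{ij}z_j,\qquad \pi_{ij}\ge0,\qquad \sum_{i=1}^n\pi_{ij}=1\quad\text{for all } j\in[m+p].\tag{4}$$

Both algorithms of [11], as specified in its Appendix D, have this form. In particular, the entire residual $\mathcal S\hat z^k$ is computed from the agent's copy.

**Example 1** (single coordinates). Algorithm 1 of [11] has $n=m+p$. The map $P_i$ keeps $z_i$ and sets the other coordinates to zero.

**Example 2** (overlapping blocks). Algorithm 2 of [11] has $n=m$. The map $P_i$ keeps $x_i$, sets the other primal coordinates to zero, and multiplies each $s_j$ by a weight $\rho_{i,j}\ge0$. The weight is zero when $s_j$ is outside the $i$th block, and $\sum_i\rho_{i,j}=1$.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $z^d,\hat z^d,\eta_d$ for $d\le k$, and let $\mathbb E_k:=\mathbb E(\cdot\mid\mathcal F_k)$. Set $z^d:=z^0$ for $d<0$.

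**Assumption 1.** The indices satisfy $\mathrm{Prob}(i_k=i\mid\mathcal F_k)=q_i$. For each $k$ and each coordinate $j$, there is a possibly random set $J_j(k)\subseteq\{k-\tau,\dots,k-1\}$ of missed updates such that

$$\hat z_j^k=z_j^k+\sum_{d\in J_j(k)}(z_j^d-z_j^{d+1}).\tag{5}$$

### 2.3. The Convergence Theorem

**Theorem 1** ([11, Theorems 1 and 2]). *Suppose that $Z^*\neq\emptyset$, and that $(z^k)_{k\ge0}$ follows (3)–(4) with:*

(i) *$\eta$ and $\gamma$ chosen so that $M\succ0$ and $\mathcal T$ is nonexpansive in $\|\cdot\|_M$;*

(ii) *indices and reads that satisfy Assumption 1;*

(iii) *step sizes $\eta_k\in[\eta_{\min},\eta_{\max}]$, where*

$$0<\eta_{\min}\le\eta_{\max}<\frac{nq_{\min}}{2\tau\sqrt{\kappa q_{\min}}+\kappa}.\tag{6}$$

*Then, with probability 1, $z^k$ converges and its limit belongs to $Z^*$.*

**Remark 1.** Condition (i) is a hypothesis of [11, Theorem 2]. For completeness, Appendix A verifies it when $\frac1\eta-\gamma\|A\|^2\ge\frac\beta2$. The existence of a primal-dual solution and the conditional distribution of $i_k$ are used implicitly in [11, Lemma 3], and we have stated them explicitly.

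**Remark 2.** Two read models appear in [11], and (5) contains both. Its Theorem 1 gives each coordinate its own delay $d_j^k\le\tau$, which is the case $J_j(k)=\{k-d_j^k,\dots,k-1\}$. Its Appendix D uses one set $J(k)$ for all coordinates.

For overlapping blocks, the first model does not reduce to the second. For example, let $\tau=1$, and suppose the last update changed both $x_i$ and $s_j$. A read of the new $x_i$ and the old $s_j$ equals neither $z^k$ nor $z^{k-1}$.

## 3. Proof of Convergence

We use Doob's theorem in the following form [7, §4.2]: *a supermartingale that is bounded below by one integrable random variable converges almost surely to a finite limit.*

Rescaling the norm $\|\cdot\|_M$ affects neither nonexpansiveness nor $\kappa$. We may therefore divide $M$ by its largest eigenvalue, so that

$$\|z\|_M\le\|z\|\le\sqrt\kappa\,\|z\|_M.\tag{7}$$

With $c:=\sqrt{\kappa/q_{\min}}$, the upper bound in (6) reads

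$$\delta:=\frac n{\eta_{\max}}-c^2-2\tau c>0.\tag{8}$$

Define the *step*, the *mean step*, and the *read error* by

$$u^k:=z^k-z^{k+1},\qquad v^k:=\frac{\eta_k}n\mathcal S\hat z^k,\qquad r^k:=\hat z^k-z^k.$$

Both $v^k$ and $r^k$ are $\mathcal F_k$-measurable. Since $\mathcal S$ is Lipschitz, induction on (3) and (5) shows that each $z^k$ and each $\hat z^k$ is a bounded random variable. Hence, for every $K\ge1$, we can define finite numbers $U_K,V_K,R_K\ge0$ by

$$U_K^2:=\sum_{k=0}^{K-1}\mathbb E\|u^k\|^2,\qquad V_K^2:=\sum_{k=0}^{K-1}\mathbb E\|v^k\|_M^2,\qquad R_K^2:=\sum_{k=0}^{K-1}\mathbb E\|r^k\|^2.$$

**Lemma 1.** *We have $\mathbb E_ku^k=v^k$, $\ U_K\le cV_K$, and $R_K\le\tau U_K$.*

*Proof.* By (3), $u^k=P_{i_k}v^k/q_{i_k}$. Since $\sum_i\pi_{ij}=1$ and $\sum_i\pi_{ij}^2\le1$,

$$\mathbb E_ku^k=\sum_iP_iv^k=v^k,\qquad \mathbb E_k\|u^k\|^2=\sum_i\frac{\|P_iv^k\|^2}{q_i}\le\frac{\|v^k\|^2}{q_{\min}}\le c^2\|v^k\|_M^2.$$

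This gives the first two claims. Applying the Cauchy–Schwarz inequality to (5) in each coordinate yields $\|r^k\|^2\le\tau\sum_{d=k-\tau}^{k-1}\|u^d\|^2$. When we sum over $k$, each index $d$ occurs at most $\tau$ times, so $R_K^2\le\tau^2U_K^2$. ∎

*Proof of Theorem 1.*

**Step 1: the errors are summable.** Let $w\in Z^*$. Squaring the inequality $\|\hat z^k-w-\mathcal S\hat z^k\|_M\le\|\hat z^k-w\|_M$, which holds by (i), gives

$$2\langle v^k,\hat z^k-w\rangle_M\ge\frac n{\eta_k}\|v^k\|_M^2.$$

Using $\mathbb E_ku^k=v^k$, $z^k=\hat z^k-r^k$, and (7), we obtain

$$
\begin{aligned}
\mathbb E_k\|z^{k+1}-w\|_M^2
&=\|z^k-w\|_M^2-2\langle v^k,\hat z^k-w\rangle_M+2\langle v^k,r^k\rangle_M+\mathbb E_k\|u^k\|_M^2\\
&\le\|z^k-w\|_M^2-\frac n{\eta_{\max}}\|v^k\|_M^2+\varepsilon_k,
\end{aligned}\tag{9}
$$

where $\varepsilon_k:=\mathbb E_k\|u^k\|^2+2\|v^k\|_M\|r^k\|\ge0$. By the Cauchy–Schwarz inequality and Lemma 1,

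$$\sum_{k=0}^{K-1}\mathbb E\varepsilon_k\le U_K^2+2V_KR_K\le(c^2+2\tau c)V_K^2.\tag{10}$$

Take expectations in (9), sum over $k<K$, and insert (10). The result is

$$\delta V_K^2\le\|z^0-w\|_M^2\qquad\text{for all }K.$$

By (8), $V_K$ is bounded, and so are $R_K$ and the sum in (10). Thus $\sum_k\|v^k\|_M^2$, $\sum_k\|r^k\|^2$, and $\sum_k\varepsilon_k$ have finite expectations. In particular, $v^k\to0$ and $r^k\to0$ almost surely.

**Step 2: the iterates converge.** By (9), the sequence $\|z^k-w\|_M^2-\sum_{d=0}^{k-1}\varepsilon_d$ is a supermartingale. It is bounded below by the integrable variable $-\sum_{d\ge0}\varepsilon_d$, so it converges almost surely. Therefore, for each fixed $w\in Z^*$, the distance $\|z^k-w\|_M$ almost surely has a finite limit.

Choose a finite set $W\subseteq Z^*$ whose affine hull contains $Z^*$. With probability 1, we have $v^k\to0$, $r^k\to0$, and $\|z^k-w\|_M$ converges for every $w\in W$. Fix such an outcome.

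The sequence $(z^k)$ is bounded. All its cluster points lie in $Z^*$, because $\mathcal S$ is continuous and, as $\eta_k\ge\eta_{\min}$,

$$\mathcal S(z^k+r^k)=\frac n{\eta_k}v^k\to0.$$

Let $a$ and $b$ be cluster points. The function $w\mapsto\|a-w\|_M^2-\|b-w\|_M^2$ is affine and vanishes on $W$, so it vanishes on $Z^*$. Taking $w=b$ gives $a=b$. Hence $z^k$ converges to a point of $Z^*$. ∎

## 4. Extensions

### 4.1. Longer Delays

The delays entered the proof only through the bound $R_K\le\tau cV_K$, so a better bound gives larger step sizes. The estimate below splits the missed steps into their means and martingale differences. It is adapted from the linear-rate analyses of pseudo-contractions in [8] and of positive definite linear systems in [4, Lemma 2].

**Proposition 1.** *Theorem 1 remains true if the upper bound in (6) is replaced by*

$$\eta_{\max}<\frac{nq_{\min}}{\kappa+2\sqrt\kappa\,\big(\tau q_{\min}+\sqrt{\tau q_{\min}}\big)}.\tag{11}$$

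*Proof.* For $y\in\mathbb F$, let $|y|:=(\|y_1\|,\dots,\|y_{m+p}\|)\in\mathbb R^{m+p}$. By (4), $\mathbb E_k|u^k|=|v^k|$. The vectors $\xi^k:=|u^k|-|v^k|$ are therefore martingale differences. They are orthogonal in $L^2$ and satisfy $\mathbb E\|\xi^k\|^2\le\mathbb E\|u^k\|^2$.

Set $v^d=0$ and $\xi^d=0$ for $d<0$. By (5), we have entrywise

$$0\le|r^k|\le\sum_{d=k-\tau}^{k-1}|u^d|=\sum_{d=k-\tau}^{k-1}|v^d|+\sum_{d=k-\tau}^{k-1}\xi^d.$$

Apply the norm $(\sum_{k<K}\mathbb E\|\cdot\|^2)^{1/2}$. The triangle inequality and (7) bound the first sum on the right, and orthogonality bounds the second:

$$R_K\le\tau\sqrt\kappa\,V_K+\sqrt\tau\,U_K\le\theta V_K,\qquad\theta:=\tau\sqrt\kappa+\sqrt\tau\,c.$$

The proof in §3 now applies with $\theta$ in place of $\tau c$ in (8) and (10). The resulting condition $n/\eta_{\max}>c^2+2\theta$ is (11). ∎

For uniform sampling and bounded $\kappa$, the bound (6) permits step sizes of order one when $\tau=O(\sqrt n)$, whereas (11) permits them when $\tau=O(n)$.

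### 4.2. Infinite Dimensions

The simplification does not depend on finite dimension. In separable Hilbert spaces, with $M$ bounded and boundedly invertible, the same argument gives almost sure weak convergence, as in [12]. Only the end of Step 2 changes.

Take $W$ countable and dense in $Z^*$, and fix an outcome as before. Then $(z^k)$ is bounded, and $\mathcal Sz^k\to0$ because $\mathcal S$ is Lipschitz. If a subsequence converges weakly to $a$, then along that subsequence nonexpansiveness gives

$$\|\mathcal Sz^k-\mathcal Sa\|_M^2\le2\langle\mathcal Sz^k-\mathcal Sa,z^k-a\rangle_M\to0,$$

so $a\in Z^*$. For $w,w'\in W$, subtracting the two squared distances shows that $\langle z^k,w-w'\rangle_M$ converges. Any two weak cluster points $a,b$ thus satisfy $\langle a-b,w-w'\rangle_M=0$. Letting $w\to a$ and $w'\to b$ gives $a=b$.

## 5. Conclusions

We have proved the convergence theorem of [11] from one expansion of the squared distance, used twice. Summed over the iterations, it shows that the errors caused by sampling and delays are summable. Read as a supermartingale inequality, it then gives convergence of the iterates. Since §3 uses nothing about $\mathcal T$ beyond nonexpansiveness and the existence of a fixed point, the case $M=I$ also proves the almost sure convergence of ARock [12].

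## Appendix A. Nonexpansiveness of the Condat–Vũ Operator

We verify the known fact (see [6]) that condition (i) holds when $\frac1\eta-\gamma\|A\|^2\ge\frac\beta2$. Here $M$ is the unscaled matrix of §2.1. For $y=(y_x,y_s)$,

$$\|y\|_M^2=\tfrac1\eta\|y_x\|^2-\gamma\|Ay_x\|^2+\tfrac1\gamma\|y_s+\gamma Ay_x\|^2\ge\tfrac\beta2\|y_x\|^2+\tfrac1\gamma\|y_s+\gamma Ay_x\|^2,$$

so $M\succ0$.

The operator $\mathcal B(x,s):=(\partial g(x)+A^\top s)\times(\partial h^*(s)-Ax)$ is monotone, being a subdifferential plus a skew-symmetric map. The optimality conditions of the two proximal steps in (2) state that

$$M\mathcal Sz-(\nabla f(x),0)\in\mathcal B(\mathcal Tz).$$

Given $z=(x,s)$ and $z'=(x',s')$, let $y:=\mathcal Sz-\mathcal Sz'$ and $\Delta:=\nabla f(x)-\nabla f(x')$. Since $f$ is convex with a $\beta$-Lipschitz gradient, the Baillon–Haddad theorem [2, Corollary 18.16] gives $\langle\Delta,x-x'\rangle\ge\frac1\beta\|\Delta\|^2$. Combining this with the monotonicity of $\mathcal B$, we obtain

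$$
\begin{aligned}
\langle y,z-z'-y\rangle_M&\ge\langle\Delta,x-x'-y_x\rangle\\
&\ge\tfrac1\beta\|\Delta\|^2-\langle\Delta,y_x\rangle\ge-\tfrac\beta4\|y_x\|^2\ge-\tfrac12\|y\|_M^2.
\end{aligned}
$$

Hence $2\langle y,z-z'\rangle_M\ge\|y\|_M^2$, which is equivalent to $\|\mathcal Tz-\mathcal Tz'\|_M\le\|z-z'\|_M$. ∎
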